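\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathfrak X}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\bp}{\bar\varphi}

\begin{document}

\begin{center}
{\bf\Large Exact mixing rates in limit theorems for canonical $U$- and $V$-statistics of uniformly mixing observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Limit theorems are proved for canonical $U$- and $V$-statistics of any order $m\ge2$ of a stationary $\varphi$-mixing sequence. The kernel need only be measurable, with bounded moments of some order $p\ge2$; nothing is assumed about its orthogonal expansion. Convergence to an explicit sum of Wiener--It\^o integrals holds if $\sum_k(\varphi(k)/k)^{1-1/p}<\infty$ and $\varphi(k)=o(k^{-a})$, where $a=((m-2)p+2)/(mp-2)$. Every rate that violates one of these conditions admits a counterexample. For $p=2$ the exact condition is $\sum_k(\varphi(k)/k)^{1/2}<\infty$, whatever the order.

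\smallskip\noindent
{\bf Keywords}: canonical $U$- and $V$-statistics, uniform mixing, Wiener chaos, coupling.
\end{abstract}

\section{Introduction. Preliminary results}

This paper determines how fast a stationary sequence must be $\varphi$-mixing for its canonical $U$- and $V$-statistics to have a limit law under a moment condition alone. The starting point is the theorem of Borisov and Volodko~\cite{BV}, which requires an absolutely summable orthogonal expansion of the kernel.

Let $X_1,X_2,\dots$ be a stationary sequence in a measurable space $(\X,\mathcal A)$, with marginal law $F$. For a measurable kernel $f$ on $\X^m$, put
$$
U_n(f):=n^{-m/2}\!\!\!\sum_{\substack{j_1,\dots,j_m\le n\\ \text{pairwise distinct}}}\!\!\!f(X_{j_1},\dots,X_{j_m}),\qquad
V_n(f):=n^{-m/2}\!\!\sum_{j_1,\dots,j_m\le n}\!\!f(X_{j_1},\dots,X_{j_m}).
$$
Symmetrizing $f$ changes neither statistic. Let $E_k$ denote integration of the $k$th argument with respect to $F$. A kernel $f\in L_2(F^m)$ is \emph{canonical} if $E_kf=0$ holds $F^{m-1}$-a.e.\ for all $k$.

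If $\{1,e_1,e_2,\dots\}$ is an orthonormal basis of $L_2(F)$, a canonical kernel has an expansion $f=\sum_{\mathbf i}f_{\mathbf i}\,e_{i_1}\otimes\dots\otimes e_{i_m}$ over $\mathbf i=(i_1,\dots,i_m)\in\mathbb N^m$. For independent observations, Rubin and Vitale~\cite{RV} proved that
\begin{equation}\label{herm}
U_n(f)\dto\sum_{\mathbf i}f_{\mathbf i}\prod_{j\ge1}H_{d_j(\mathbf i)}(\tau_j).
\end{equation}
Here $H_d$ are the monic Hermite polynomials, $d_j(\mathbf i)$ is the number of entries of $\mathbf i$ equal to $j$, and the $\tau_j$ are independent standard normal variables.

With dependent observations the kernel is evaluated at vectors whose law is not $F^m$. The condition $f\in L_2(F^m)$ is then insufficient, even under $1$-dependence \cite[Proposition~4]{BV}. So moments must be taken under the joint laws.

\begin{definition}
Let $\{X^{(c)}_j\}_{j\ge1}$, $c\ge1$, be independent copies of the whole sequence. Denote by $\cP_r$ the countable set of laws of the vectors $(X^{(c_1)}_{j_1},\dots,X^{(c_r)}_{j_r})$ with distinct pairs $(c_k,j_k)$. Denote by $\cN_r$ the set of countable convex combinations of these laws.
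\end{definition}

These families contain $F^r$ and are closed under permutations of coordinates, marginals and products. Throughout, $2\le p<\infty$, and $\|\cdot\|_\nu$ is the norm of $L_p(\nu)$.

\begin{definition}
The class $\K_r^p$ consists of the symmetric measurable functions $f$ on $\X^r$ such that
$$
M_p(f):=\sup_{\nu\in\cP_r}\|f\|_\nu=\sup_{\nu\in\cN_r}\|f\|_\nu<\infty
$$
and $E_rf=0$ almost everywhere for each law in $\cP_{r-1}$. We put $\K_0^p:=\mathbb R$. A kernel is \emph{simple} if it is a finite linear combination of functions $h^{\otimes r}$ with $h$ bounded and $\int h\,dF=0$.
\end{definition}

Simple kernels will take the place of partial sums of the orthogonal series.

\begin{proposition}\label{dense}
For each $\nu\in\cN_r$, every $f\in\K_r^p$ is a limit of simple kernels in $L_p(\nu)$.
\end{proposition}

\begin{proof}
Let $Q$ be the operator $(1-E_1)\cdots(1-E_r)$ followed by symmetrization. Then $Qf=f$ holds $\nu$-a.e. Form $2^rr!$ measures from $\nu$ by replacing a subset of the coordinates with independent $F$-distributed ones and then permuting the coordinates. Let $\nu'\in\cN_r$ be their average. Jensen's inequality gives $\|Qg\|_\nu\le2^r\|g\|_{\nu'}$. Linear combinations of indicators of rectangles are dense in $L_p(\nu')$, and by polarization $Q$ maps them to simple kernels.
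\end{proof}

\section{The main results for uniformly mixing observations}

Let $\mathfrak M_j^k$ be the $\sigma$-field generated by $X_j,\dots,X_k$.

\begin{definition}
With suprema over $u\ge1$, $A\in\mathfrak M_1^u$ with $\PP(A)>0$, and $B\in\mathfrak M_{u+k}^\infty$, put
$$
\varphi(k):=\sup|\PP(B\mid A)-\PP(B)|,\qquad \alpha(k):=\sup|\PP(AB)-\PP(A)\PP(B)|.
$$
The sequence is \emph{$\varphi$-mixing} (uniformly mixing) if $\varphi(k)\to0$, and \emph{$\alpha$-mixing} if $\alpha(k)\to0$.
\end{definition}

The following hypothesis was introduced in \cite{BV}.

\smallskip
{\bf (AC)} \emph{For pairwise distinct $j_1,\dots,j_m$, the vector $(X_{j_1},\dots,X_{j_m})$ has a density with respect to $F^m$.}

\begin{remark}\label{laws}
Under $\varphi$-mixing, each law in $\cP_r$ is a total variation limit of laws of vectors $(X_{j_1},\dots,X_{j_r})$ with distinct subscripts. To see this, move the groups belonging to different copies far apart and use Theorem~\ref{berbee} below. Null sets and moment bounds pass to such limits. Hence a symmetric $f$ belongs to $\K_m^p$ if and only if
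\begin{equation}\label{class}
\sup\E|f(X_{j_1},\dots,X_{j_m})|^p<\infty,\qquad (E_mf)(X_{j_1},\dots,X_{j_{m-1}})=0\ \text{ a.s.},
\end{equation}
where the subscripts run over all pairwise distinct values. For a canonical kernel the second condition is automatic if $m=2$, if (AC) holds, or if $E_mf$ vanishes identically.
\end{remark}

The $\varphi$-mixing part of \cite[Theorem~1]{BV} proves (\ref{herm}), with correlated Gaussian $\tau_j$, under (AC), the rate condition $\sum_k\varphi^{1/2}(k)<\infty$, and
\begin{equation}\label{abs}
\sum_{\mathbf i}|f_{\mathbf i}|<\infty,\qquad \sup_i\E|e_i(X_1)|^m<\infty.
\end{equation}
It corrects and extends a result of Eagleson~\cite{Ea} for $m=2$. The authors of \cite{BV} leave open how essential the summability in (\ref{abs}) is away from the diagonals. We replace (AC) and (\ref{abs}) by (\ref{class}), and the rate condition by
\begin{gather}
\sum_{k\ge1}\Big(\frac{\varphi(k)}{k}\Big)^{1-1/p}<\infty,\label{I}\\
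\varphi(k)=o(k^{-a}),\qquad a:=\frac{(m-2)p+2}{mp-2}.\label{II}
\end{gather}
By monotonicity, (\ref{I}) implies $\varphi(k)=o(k^{-1/(p-1)})$. If $m=2$ or $p=2$, then $a=1/(p-1)$, so (\ref{I}) implies (\ref{II}). In all other cases $1/(p-1)<a<1$, and (\ref{II}) implies (\ref{I}).

We now describe the limit. Let $L_2^0$ be the space of centered functions in $L_2(F)$. Under (\ref{I}), Theorems~\ref{utev} and~\ref{ibr} below show that
$$
\sigma^2(h):=\lim_n\frac1n\E\Big(\sum_{j\le n}h(X_j)\Big)^2
$$
is a bounded quadratic form on $L_2^0$. Let $\tau(h)$ be a centered Gaussian process, linear in $h$, with variance $\sigma^2(h)$. From now on $\tau_j:=\tau(e_j)$. Let $W_r$ be the associated Wiener--It\^o integral, that is, the linear map determined by
\begin{equation}\label{wick}
\exp\big(z\tau(h)-z^2\sigma^2(h)/2\big)=\sum_{r\ge0}\frac{z^r}{r!}W_r(h^{\otimes r}).
\end{equation}
Since $\sigma^2$ is bounded, $W_r$ extends to all symmetric canonical $g\in L_2(F^r)$, and $\E W_r(g)^2\le C_r\int g^2\,dF^r$ (see \cite{Ja}). Dependence also enters the limit through the following operator.

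\begin{proposition}\label{contr}
Assume $(\ref{I})$ and let $f\in\K_m^p$, $m\ge2$. There is a kernel $Df\in\K_{m-2}^p$ such that
$$
D_nf(t):=\frac1n\sum_{i\ne j\le n}\E f(X_i,X_j,t)\longrightarrow Df(t),\qquad t\in\X^{m-2},
$$
in $L_p(\lambda)$ for every $\lambda\in\cN_{m-2}$. For $m=2$ this is convergence of numbers.
\end{proposition}

For $f\in\K_m^p$, define
$$
\cH(f):=\sum_{0\le k\le m/2}\frac{m!}{2^kk!\,(m-2k)!}\,W_{m-2k}(D^kf).
$$
For example, if $m=2$ then $\cH(f)=\sum_{i,j}f_{ij}(\tau_i\tau_j-\E\tau_i\tau_j)+\lim_n\E U_n(f)$, where the series converges in mean square.

\begin{theorem}\label{main}
Let $m\ge2$ and $2\le p<\infty$, and assume $(\ref{I})$ and $(\ref{II})$.

{\rm(a)} For every $f\in\K_m^p$,
$$
U_n(f)\dto\cH(f).
$$
The convergence is joint for any finite family of kernels from the classes $\K_r^p$, $r\le m$.

{\rm(b)} Suppose also that {\rm(AC)} holds and that $g$ is a canonical kernel of order $m$ whose expansion satisfies $(\ref{abs})$. Then
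$$
U_n(f+g)\dto\cH(f)+\sum_{\mathbf i}g_{\mathbf i}\prod_{j\ge1}H_{d_j(\mathbf i)}(\tau_j).
$$
\end{theorem}

Part (a) is the main assertion. Part (b) with $f=0$ and $p=2$ contains the $\varphi$-mixing case of \cite[Theorem~1]{BV}.

\begin{theorem}\label{mises}
Assume $(\ref{I})$ and $(\ref{II})$. Let a symmetric kernel $f$ satisfy $(\ref{class})$ with coinciding subscripts allowed. Then
$$
V_n(f)\dto\sum_{0\le k\le m/2}\frac{m!}{2^kk!\,(m-2k)!}\,\cH(\Delta_kf),
$$
where $\Delta_kf(t):=\int f(s_1,s_1,\dots,s_k,s_k,t)\,F^k(ds)$, $t\in\X^{m-2k}$.
\end{theorem}

The conditions on the rate are exact for every $m$ and $p$.

\begin{theorem}\label{sharp}
Let $m\ge2$ and $2\le p<\infty$. Let $\bp(k)\downarrow0$ be any sequence for which $(\ref{I})$ or $(\ref{II})$ fails. Then there are a stationary sequence satisfying {\rm(AC)} and $\varphi(k)\le\bp(k)$ for all $k$, and a kernel $f\in\K_m^p$, such that $U_n(f)$ has no weak limit. The same is true for $V_n(f)$, with a kernel as in Theorem~$\ref{mises}$.
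\end{theorem}

\begin{remark}\label{bounded}
For bounded kernels $p$ may be taken arbitrarily large. Theorems~\ref{main} and~\ref{mises} then hold if $\varphi(k)=O(k^{-b})$ for some $b>1-2/m$. For $m\ge3$ and $b=1-2/m$ they fail; an example, which does not satisfy (AC), is given after the proof of Theorem~\ref{sharp}. Thus for bounded kernels we find the critical exponent, though not the exact borderline condition.

For instance, let $F$ be uniform on $[0,1]$ and $f(s,t)=\operatorname{sign}\cos2\pi(s-t)$. The nonzero eigenvalues have moduli $2/(\pi|k|)$, $k$ odd, so (\ref{abs}) fails in every basis. Our theorems apply to this kernel under any polynomial decay of $\varphi$.
\end{remark}

Thus, under $\varphi$-mixing, a moment condition can replace summability of the coefficients. The $\alpha$-mixing part of \cite[Theorem~1]{BV} has no such extension.

\begin{proposition}\label{strong}
For every positive sequence $\bar\alpha(k)\downarrow0$ there are a stationary sequence satisfying {\rm(AC)} for $m=2$ and $\alpha(k)\le\bar\alpha(k)$, and a bounded symmetric canonical kernel $f$ of order $2$, such that $U_n(f)$ is not tight.
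\end{proposition}

\begin{remark}
The closest earlier theorem under a pure moment condition is that of Borisov and Bystrov~\cite{BB}. It treats $V$-statistics whose kernels are square integrable on the cube and on all its diagonals. It assumes the stronger $\psi$-mixing condition, with $\sum_kk^{2m-2}\psi(k)<\infty$. The joint densities are then uniformly bounded and $\varphi\le\psi$, so the hypotheses of Theorem~\ref{mises} hold with $p=2$.

Finitely dependent sequences are studied in \cite{BV2}, and functional versions of the theorems of \cite{BV} in \cite{BZ}. Babbel~\cite{Ba} avoids summability for $m=2$ under $\varphi$- or $\beta$-mixing, but assumes $\E f(X_i,X_j)=0$ for $i\ne j$ (see the survey in \cite{Le}). Under other notions of dependence, Leucht~\cite{Le} treats Lipschitz-type kernels of order two, and Denker and Gordin~\cite{DG} treat kernels from projective tensor products.

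The usual second moment bound for bounded measurable kernels \cite{Yo,Ar}, recently restated in \cite[Proposition~5.2]{Gi}, gives $\sup_n\E U_n(f)^2<\infty$ when $\sum_kk^{m-1}\beta(k)<\infty$. Here $\beta\le\varphi$ is the coefficient of absolute regularity. For $p>2$ our conditions do not require summable mixing coefficients at all. Accordingly, the proof does not bound the second moment of $U_n(f)$.
\end{remark}

\section{Proof of Theorems 1--3 and Propositions 2 and 3}

Countably many kernels and basis functions are measurable with respect to the powers of one countably generated sub-$\sigma$-field of $\mathcal A$. Replace each $X_j$ by the sequence of indicators of the generators. This does not increase $\varphi$, so we may assume that $\X$ is Polish. Then, almost surely, the conditional law of $(X_j)_{j\ge u+k}$ given $\mathfrak M_1^u$ differs from the unconditional law by at most $\varphi(k)$ on every Borel set.

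We use three known results. The hypothesis of the first two follows from (\ref{I}).

\begin{known}[Utev \cite{Ut}]\label{utev}
If $\sum_k\varphi^{1/2}(2^k)<\infty$, $q\ge2$ and $h\in L_2^0$, then
$$
\E\max_{v\le\ell}\Big|\sum_{j\le v}h(X_j)\Big|^q\le C\ell^{q/2}\int|h|^q\,dF,
$$
where $C$ depends only on $q$ and $\varphi(\cdot)$.
\end{known}

\begin{known}[Ibragimov \cite{Ib}]\label{ibr}
If $\sum_k\varphi^{1/2}(2^k)<\infty$ and $h\in L_2^0$, then the limit $\sigma^2(h)\ge0$ exists and $n^{-1/2}\sum_{j\le n}h(X_j)\dto N(0,\sigma^2(h))$.
\end{known}

\begin{known}[Berbee \cite{Be}, with $\beta\le\varphi$]\label{berbee}
Let $I_1,\dots,I_K$ be finite intervals of positive integers with $\min I_{i+1}-\max I_i\ge s\ge1$. On an extended probability space there are mutually independent copies of the segments $(X_j)_{j\in I_i}$, each differing from its original with probability at most $\varphi(s)$.
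\end{known}

Until the end of the proof of Theorem~\ref{mises} we assume (\ref{I}), and $C$ denotes constants depending only on $m$, $p$ and $\varphi(\cdot)$. Sums over $s$ run over $s=1,2,4,\dots$. Put
$$
\gamma(s):=s^{1/p}\varphi(s)^{1-1/p},\qquad \theta:=\frac{1+a}2=\frac{m-1}{m-2/p}\in\Big(\frac12,1\Big].
$$
By Cauchy condensation, (\ref{I}) means that $\sum_s\gamma(s)<\infty$. Since $1-2\theta(1-1/p)=-(1-\theta)(m-2)$, condition (\ref{II}) gives
\begin{equation}\label{gam}
\gamma(s)=o\big(s^{-(1-\theta)(m-2)}\big).
\end{equation}

The sample will be cut into almost independent blocks. Condition (\ref{I}) controls pairs of subscripts in one block, and (\ref{II}) makes larger clusters negligible.

We start with a moment inequality for summands chosen by the past. Its proof adapts Hoffmann-J\o rgensen's stopping argument, which was used for $\varphi$-mixing sums by Peligrad~\cite{Pe}.

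\begin{lemma}\label{past}
Let $u\ge0$, and let $g(t)=g(t;X_1,\dots,X_u)$ be bounded and jointly measurable, with $\int g\,dF\equiv0$. For every interval $J\subset(u,\infty)$ of at most $\ell$ integers,
$$
\E\Big|\sum_{j\in J}g(X_j)\Big|^p\le C\ell^{p/2}\,\E\int|g|^p\,dF+C\sum_{j\in J}\E|g(X_j)|^p.
$$
\end{lemma}

\begin{proof}
For $v\in J$ let $S_v:=\sum_{j\in J,\,j\le v}g(X_j)$. Put
$$
M:=\max_{v\in J}|S_v|,\qquad G:=\max_{j\in J}|g(X_j)|,\qquad \zeta:=\ell^{1/2}\|g\|_F,\qquad \varepsilon:=2^{-p-1}.
$$
Choose $d$ with $\varphi(d)\le\varepsilon/2$. Given $\mathfrak M_1^k$ with $k\in J$, the function $g$ is fixed. By Theorem~\ref{utev}, Markov's inequality and the bound on conditional laws, there is a constant $C_0$ such that
$$
\PP\Big(\max_{v\in J}\Big|\sum_{j=k+d}^vg(X_j)\Big|>C_0\zeta\ \Big|\ \mathfrak M_1^k\Big)\le\varepsilon\quad\text{a.s.}
$$
If $k$ is the first index with $|S_k|>x$, then $|S_v|\le x+dG+|\sum_{j=k+d}^vg(X_j)|$ for $v\ge k$. Summing over the possible values of $k$ gives
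$$
\PP(M>2x)\le\varepsilon\PP(M>x)+\PP(dG+C_0\zeta>x).
$$
Integrate against $px^{p-1}dx$. Since $M$ is bounded, we obtain $\E M^p\le2^{p+1}\E(dG+C_0\zeta)^p$, which implies the claim.
\end{proof}

We need a form of estimate that multiplies over independent factors. A \emph{test kernel} of order $r$ is a bounded measurable function $g(t_1,\dots,t_r,z)$ with $E_kg\equiv0$ for $k\le r$. The parameter $z$ ranges over an arbitrary probability space, whose measure is denoted by $\lambda$.

A \emph{random sum} of order $r$ is a map $Tg(z)=\sum_ig(\xi_i,z)$, where the $\xi_i$ are finitely many random points with laws in $\cP_r$. For $q\in\{1,p\}$, let $[T]_q$ be the infimum of the numbers $c$ for which some $\nu\in\cN_r$ satisfies
\begin{equation}\label{cost}
\big(\E\|Tg\|_\lambda^q\big)^{1/q}\le c\,\|g\|_{\nu\otimes\lambda}
\end{equation}
for all parameter spaces and all test kernels. For $q=p$, Fubini's theorem shows that it suffices to check (\ref{cost}) without a parameter. The following rules hold.

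\begin{itemize}
\item[(R1)] $[T]_1\le[T]_p$ and $[T+T']_q\le[T]_q+[T']_q$. For the second inequality, take the measure $(c\nu+c'\nu')/(c+c')$ and use the concavity of $x^{1/p}$.

\item[(R2)] Let independent sums $T,T'$ satisfy (\ref{cost}) with $(c,\nu)$ and $(c',\nu')$. Then the sum $T\otimes T'$ over all concatenated points satisfies it with $(cc',\nu\otimes\nu')$. Indeed, apply the bound for $T$ conditionally on $T'$, and then the bound for $T'$ with parameter measure $\nu\otimes\lambda$.

\item[(R3)] If $T=T'$ outside an event of probability $\varepsilon$, then H\"older's inequality gives
$[T]_1\le[T']_1+\varepsilon^{1-1/p}([T]_p+[T']_p)$.

\item[(R4)] Inequality (\ref{cost}) extends to $g\in\K_{r+k}^p$, with the last $k\ge0$ arguments as the parameter and $\lambda\in\cN_k$. For this, apply Proposition~\ref{dense} to the average of $\nu\otimes\lambda$ and the measures $\operatorname{Law}(\xi_i)\otimes\lambda$.
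\end{itemize}

A \emph{box} of order $r$ and size $\ell$ is a product $B=I_1\times\dots\times I_r$ of intervals, all contained in one interval of at most $\ell$ positive integers. Put
$$
T_Bg(z):=\sum_{\mathbf j\in B,\ j_1<\dots<j_r}g(X_{j_1},\dots,X_{j_r},z),
$$
and let $c_r(\ell)$ be the supremum of $[T_B]_1$ over all such boxes.

\begin{lemma}\label{rough}
We have $[T_B]_p\le C\ell^{1/2}$ for $r=1$, and $[T_B]_p\le C\ell^{r-1+1/p}$ for $2\le r\le m$.
\end{lemma}

\begin{proof}
The case $r=1$ is Theorem~\ref{utev}. For $r\ge2$, fix $j_1<\dots<j_{r-2}$ and put $u:=j_{r-2}$, or $u:=0$ if $r=2$. Let $h(x,y):=g(X_{j_1},\dots,X_{j_{r-2}},x,y)$.

Take intervals $u<I<J$ of length at most $s$. Apply Lemma~\ref{past} first to $y\mapsto\sum_{i\in I}h(X_i,y)$, and then to $x\mapsto h(x,y)$ for fixed $y$. Together with H\"older's inequality, this gives
\begin{align}
\E\Big|\sum_{i\in I,\,j\in J}h(X_i,X_j)\Big|^p
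&\le Cs^{p/2}\!\int\E\Big|\sum_{i\in I}h(X_i,y)\Big|^pF(dy)+C\sum_{j\in J}\E\Big|\sum_{i\in I}h(X_i,X_j)\Big|^p\notag\\
&\le Cs^p\,\E\!\int|h|^p\,dF^2+Cs^{p/2}\sum_{i\in I}\E\!\int|h(X_i,y)|^pF(dy)\notag\\
&\qquad+Cs^{p-1}\sum_{i\in I,\,j\in J}\E|h(X_i,X_j)|^p.\label{rect}
\end{align}
The last expression is a combination of integrals of $|g|^p$ against laws in $\cP_r$, with total weight at most $Cs^{p+1}$. So the random sum over $I\times J$ has $[\,\cdot\,]_p\le Cs^{1+1/p}$.

Repeated bisection divides the set $\{(i,j)\in I_{r-1}\times I_r:u<i<j\}$ into such rectangles, at most $C\ell/s$ of them for each $s\le\ell$. By (R1), their total contribution is at most $C\sum_{s\le\ell}\ell s^{1/p}\le C\ell^{1+1/p}$. Finally, there are at most $\ell^{r-2}$ choices of $j_1,\dots,j_{r-2}$.
\end{proof}

The next two lemmas use a Whitney-type decomposition of a box $B$ of order $r\ge2$ and size $\ell$. Call $(bs,(b+1)s]$ the \emph{$s$-cell} with number $b$. A power of two $s$ \emph{separates} an increasing tuple if two consecutive entries lie in $s$-cells whose numbers differ by at least $2$. A tuple that no $s$ separates consists of consecutive integers, and $B$ contains at most $\ell$ such tuples.

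To any other tuple assign the largest separating $s$. Then $s\le\ell$. Since $2s$ does not separate the tuple, the $s$-cell numbers of consecutive entries differ by at most $3$. Whether a tuple is assigned to $s$ depends only on its $s$-cells. Hence the tuples assigned to $s$ are exactly the increasing tuples of at most $C\ell/s$ disjoint boxes, which we call \emph{$s$-pieces}. Each $s$-piece is the intersection of $B$ with a product of $s$-cells and has size $3rs$. It factors as $B_1\times B_2$, where every subscript in $B_2$ exceeds every subscript in $B_1$ by more than $s$.

\begin{lemma}\label{pairs}
There is a single measure $\mu\in\cN_2$ such that, for all boxes $B$ of order $2$ and size $\ell$ and all test kernels,
$$
\E\|T_Bg\|_\lambda\le C\ell\,\|g\|_{\mu\otimes\lambda}.
$$
\end{lemma}

\begin{proof}
Let $F_d$ be the law of $(X_1,X_{1+d})$. Put
$$
\mu_s:=\frac12F^2+\frac1{8s}\sum_{d=1}^{4s}F_d,\qquad
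\mu:=\frac{\mu_1+\sum_s\gamma(s)\mu_s}{1+\sum_s\gamma(s)}.
$$
The pairs $(i,i+1)$ contribute at most $C\ell\|g\|_{\mu_1\otimes\lambda}$.

An $s$-piece lies in the cells with numbers $b$ and $b+e$, where $e\in\{2,3\}$. Sort the $s$-pieces into ten classes according to $e$ and $b\bmod5$. Within one class, any two of the cells involved have numbers differing by at least $2$. Apply Theorem~\ref{berbee} to these cells. Let $T_b$ be the sum over a piece, and let $T_b^*$ be the same sum formed from the independent copies.

For fixed $z$, the variables $T_b^*g(z)$ are independent and centered. By Theorem~\ref{utev} and (R2), their $L_p$-norms are at most $Cs\|g(\cdot,z)\|_{F^2}$. The Marcinkiewicz--Zygmund inequality and Fubini's theorem give
$$
\E\Big\|\sum_bT_b^*g\Big\|_\lambda\le C(\ell/s)^{1/2}s\,\|g\|_{F^2\otimes\lambda}.
$$
By (\ref{rect}) with $r=2$, we have $(\E\|T_bg\|_\lambda^p)^{1/p}\le Cs^{1+1/p}\|g\|_{\mu_s\otimes\lambda}$. The same bound holds for $T_b^*$. Since $\PP(T_b\ne T_b^*)\le2\varphi(s)$, H\"older's inequality yields
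$$
\sum_b\E\|T_bg-T_b^*g\|_\lambda\le C\frac\ell s\,\varphi(s)^{1-1/p}s^{1+1/p}\|g\|_{\mu_s\otimes\lambda}=C\ell\gamma(s)\|g\|_{\mu_s\otimes\lambda}.
$$
Now sum over the classes and over $s\le\ell$. We have $\sum_{s\le\ell}(\ell s)^{1/2}\le C\ell$ and $F^2\le2\mu_1$, so the concavity of $x^{1/p}$ completes the proof.
\end{proof}

\begin{lemma}\label{clusters}
Under $(\ref{II})$, we have $c_r(\ell)=o(\ell^{1+\theta(r-2)})$ as $\ell\to\infty$, for $3\le r\le m$.
\end{lemma}

\begin{proof}
We use induction on $r$, starting from $c_1(\ell)\le C\ell^{1/2}$ and $c_2(\ell)\le C\ell$.

Consider an $s$-piece $B_1\times B_2$ whose factors have orders $k$ and $r-k$. By Theorem~\ref{berbee}, outside an event of probability at most $2\varphi(s)$, its sum equals a product $T_{B_1}^*\otimes T_{B_2}^*$ of independent copies. Lemma~\ref{rough} and (R2) give
$$
[T_{B_1}^*\otimes T_{B_2}^*]_p\le Cs^{k-1/2}s^{r-k-1/2}=Cs^{r-1}.
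$$
Apply (R2), (R3) and Lemma~\ref{rough} to each piece, and add the results by (R1):
\begin{equation}\label{rec}
c_r(\ell)\le\ell+C\sum_{s\le\ell}\frac\ell s\Big(\max_{0<k<r}c_k(3rs)\,c_{r-k}(3rs)+\gamma(s)s^{r-1}\Big).
\end{equation}

By induction, the product under the maximum is $O(s^{3/2+\theta(r-3)})$ if $k\in\{1,r-1\}$, and $O(s^{2+\theta(r-4)})$ otherwise. Both are $o(s^{1+\theta(r-2)})$ because $\theta>1/2$. The term $\gamma(s)s^{r-1}$ is also $o(s^{1+\theta(r-2)})$, by (\ref{gam}) and because $r\le m$ and $\theta\le1$. Since $\theta(r-2)>0$, summation over the powers of two in (\ref{rec}) gives the claim.
\end{proof}

Let $\nu_*\in\cN_m$ be the average of the measures $\mu^{\otimes k}\otimes F^{m-2k}$, $0\le k\le m/2$.

\begin{lemma}\label{key}
Under $(\ref{II})$, every $f\in\K_m^p$ satisfies
$$
\limsup_n\E\min(1,|U_n(f)|)\le C\|f\|_{\nu_*}.
$$
\end{lemma}

\begin{proof}
Let $L:=\lceil n^{1/(2\theta)}\rceil$. Cut $\{1,\dots,n\}$ into consecutive intervals of length $L$, the last possibly shorter, and color them cyclically with $m+1$ colors. For a set $S$ of colors, let $\Sigma_S$ be the sum of $f(X_{j_1},\dots,X_{j_m})$ over the increasing tuples that avoid all colors in $S$. Every tuple misses some color, so inclusion--exclusion gives
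$$
U_n(f)=m!\,n^{-m/2}\sum_{S\ne\emptyset}(-1)^{|S|+1}\Sigma_S.
$$
It suffices to estimate one $\Sigma_S$.

The subscripts with colors outside $S$ form $K\le2n/L$ intervals $I_1<\dots<I_K$. These blocks have length at most $mL$ and are separated by gaps of length at least $L$. By Theorem~\ref{berbee}, we may replace the corresponding segments by independent copies. The probability of an error is at most $2n\varphi(L)/L=o(nL^{-2\theta})=o(1)$. From now on the segments are independent.

Classify the tuples by the blocks $b_1<\dots<b_k$ that contain at least two entries, and by the numbers $r_1,\dots,r_k\ge2$ of entries in them. The other $u=m-\sum_ir_i$ entries lie in different blocks. Since $f$ is symmetric, such a class contributes
$$
\big(T_{I_{b_1}^{r_1}}\otimes\dots\otimes T_{I_{b_k}^{r_k}}\otimes R\big)f,\qquad
R:=\sum_{\substack{v_1<\dots<v_u\\ v_i\notin\{b_1,\dots,b_k\}}}T_{I_{v_1}}\otimes\dots\otimes T_{I_{v_u}}.
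$$
The factors of the first product are independent, and $R$ is omitted if $u=0$.

Let $g$ be a test kernel. For fixed $v_{i+1},\dots,v_u$, sum the terms of $Rg$ over $v_1,\dots,v_{i-1}$. The results are martingale differences in $v_i$, conditionally on the blocks $v_{i+1},\dots,v_u$. Burkholder's inequality gives $\|\sum d_v\|_{L_p}^2\le C\sum\|d_v\|_{L_p}^2$ for martingale differences $d_v$. Apply it for $i=u,\dots,1$, and then use Theorem~\ref{utev} and (R2):
$$
\|Rg\|_{L_p}\le C(KL)^{u/2}\|g\|_{F^u}\le Cn^{u/2}\|g\|_{F^u}.
$$

Fix $r_1,\dots,r_k$, use (R2) and (R4), and sum over the at most $K^k$ choices of $b_1,\dots,b_k$. If all $r_i=2$, including the case $k=0$, Lemma~\ref{pairs} bounds the first absolute moment of the contribution by
$$
C(KL)^kn^{u/2}\|f\|_{\mu^{\otimes k}\otimes F^u}\le Cn^{m/2}\|f\|_{\nu_*}.
$$
Otherwise we use the bound $Cn^{u/2}M_p(f)\prod_i\big(Kc_{r_i}(mL)\big)$. Here $Kc_2(mL)\le Cn$, while for $r\ge3$ Lemma~\ref{clusters} gives $Kc_r(mL)=o(nL^{\theta(r-2)})=o(n^{r/2})$. So these contributions are $o(n^{m/2})$.
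\end{proof}

\begin{proof}[Proof of Proposition~\ref{contr}]
We have $D_nf=(2/n)\E T_{[1,n]^2}f$. By Lemma~\ref{pairs} and (R4),
\begin{equation}\label{Dn}
\|D_nf\|_\lambda\le C\|f\|_{\mu\otimes\lambda},\qquad\lambda\in\cN_{m-2}.
\end{equation}
For bounded centered $h$, we have the uniform convergence
\begin{equation}\label{Dh}
D_nh^{\otimes m}\to\Gamma(h)\,h^{\otimes(m-2)},\qquad\Gamma(h):=\sigma^2(h)-\int h^2\,dF.
\end{equation}
By Proposition~\ref{dense}, the sequence $D_nf$ is therefore Cauchy in every $L_p(\lambda)$.

Take a mixture $\lambda_0$ that gives positive weight to each member of $\cP_{m-2}$. Let $Df$ be the $\lambda_0$-a.e.\ limit of a subsequence, set to zero where the limit does not exist. Every $\lambda\in\cN_{m-2}$ is absolutely continuous with respect to $\lambda_0$, so $Df$ is the limit in each $L_p(\lambda)$. It is symmetric and satisfies (\ref{Dn}); hence $M_p(Df)<\infty$. If $m>2$, the identity $E_{m-2}D_nf=0$ holds by Fubini's theorem. It passes to the limit because $E_{m-2}$ is a contraction from $L_p(\lambda'\otimes F)$ to $L_p(\lambda')$.
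\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For kernels of finite rank we use the classical argument of \cite{RV,DM}. Let $h\in L_2^0$ and $P_k:=n^{-k/2}\sum_{j\le n}h^k(X_j)$. As formal power series,
$$
\sum_{r\ge0}\frac{z^r}{r!}U_n(h^{\otimes r})=\prod_{j\le n}\Big(1+\frac{zh(X_j)}{\sqrt n}\Big)=\exp\sum_{k\ge1}\frac{(-1)^{k-1}z^kP_k}{k}.
$$
The ergodic theorem gives $P_2\to\int h^2\,dF$ and $n^{-1/2}\max_{j\le n}|h(X_j)|\to0$ almost surely. Hence $P_k\to0$ for $k\ge3$. By Theorem~\ref{ibr} and the Cram\'er--Wold device, the coefficients of the series converge in law, jointly for finitely many $h$ and $r$, to those of
\begin{equation}\label{gen}
\exp\Big(z\tau(h)-\frac{z^2}2\int h^2\,dF\Big)=e^{z^2\Gamma(h)/2}\sum_{r\ge0}\frac{z^r}{r!}W_r(h^{\otimes r}).
\end{equation}
The equality follows from (\ref{wick}). For bounded $h$, (\ref{Dh}) shows that the coefficient of $z^r/r!$ is $\cH(h^{\otimes r})$. This proves (a) for simple kernels and for kernels of order one.

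Iterating (\ref{Dn}) for $D$ gives $\|D^kf\|_{F^{m-2k}}\le C\|f\|_{\mu^{\otimes k}\otimes F^{m-2k}}$. Since $p\ge2$, it follows that $\E\cH(f)^2\le C\|f\|_{\nu_*}^2$. By Proposition~\ref{dense}, choose simple kernels $f_N\to f$ in $L_p(\nu_*)$. Then $\cH(f_N)\to\cH(f)$ in mean square, and Lemma~\ref{key} gives
$$
\lim_N\limsup_n\E\min\big(1,|U_n(f)-U_n(f_N)|\big)=0.
$$
The approximation theorem \cite[Theorem~4.2]{Bi} yields $U_n(f)\dto\cH(f)$. The exponent $a$ is nondecreasing in $m$, so the same approximation works for every order $2\le r\le m$. Applying it to each kernel of a finite family proves the joint convergence.

For (b), take $h$ in (\ref{gen}) to be a finite linear combination of the $e_i$ and compare coefficients. This shows that $U_n(e_{i_1}\otimes\dots\otimes e_{i_m})\dto\prod_jH_{d_j(\mathbf i)}(\tau_j)$, jointly with the statistics above.

The tail of the series is handled as in \cite{BV}. By (AC) and (\ref{abs}), the expansion of $g$ holds almost surely at observations with distinct subscripts. Each $U_n(e_{i_1}\otimes\dots\otimes e_{i_m})$ is a fixed linear combination of products of sums $n^{-k/2}\sum_je_{l_1}(X_j)\cdots e_{l_k}(X_j)$, whose degrees $k$ add up to $m$. Such a sum is uniformly bounded in $L_{m/k}$. This follows from Theorem~\ref{utev} if $k=1$, and from the inequalities of Minkowski and H\"older if $k\ge2$. So these statistics are bounded in $L_1$ uniformly in $n$ and $\mathbf i$, and so are their limits. Since $\sum|g_{\mathbf i}|<\infty$, the approximation theorem applies again.
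\end{proof}

\begin{proof}[Proof of Theorem~\ref{mises}]
Group the tuples in $V_n(f)$ by the partition of $\{1,\dots,m\}$ that records which subscripts coincide. Suppose a partition has $b$ classes, of which $u$ are singletons. It gives a kernel of order $b$, summed over distinct subscripts. By Remark~\ref{laws}, this kernel has finite $M_p$, and it is degenerate in each singleton argument under every law in $\cP_{b-1}$.

Write $1=E_k+(1-E_k)$ in each of the other $b-u$ arguments. After symmetrization we obtain kernels $g\in\K_r^p$ with $u\le r\le b$. Such a kernel contributes $(1+o(1))\,n^{b-r/2-m/2}U_n(g)$, where $U_n(g):=g$ if $r=0$.

Since $m\ge2b-u\ge2b-r$, the exponent of $n$ is nonpositive. It is zero only if $r=u$ and all the other classes are pairs. If there are $k$ pairs, then $g=\Delta_kf$, and there are $m!/(2^kk!\,(m-2k)!)$ such partitions. The joint convergence in Theorem~\ref{main}(a) completes the proof.
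\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
In the counterexamples of \cite{BV}, an observation occasionally repeats its neighbor. Here it will occasionally record a long stretch of the past. We may assume that $\bp\le1$.

\smallskip\emph{The sequence.}
We shall choose powers of two $2\le L_1<L_2<\dots$, integers $N_j\ge2$, and numbers $\pi_j>0$ such that
\begin{equation}\label{budget}
\sum_{i\ge j}\pi_iL_i\le\bp(L_j)\quad\text{for all }j.
\end{equation}
The sets $\Lambda_j:=(L_j/2,L_j]\cap\mathbb Z$ are disjoint. Let $Y_t,\varepsilon_t,\eta_t$, $t\in\mathbb Z$, all be independent. Here $Y_t$ is uniform on $(0,1]$, $\varepsilon_t$ is a symmetric sign, and $\PP(\eta_t=j)=\pi_j$ for $j\ge1$, with the remaining mass at $0$. Put
$$
X_t:=(Y_t,\varepsilon_t,\eta_t,Z_t),\qquad Z_t:=\big(\lceil N_jY_{t-d}\rceil\big)_{d\in\Lambda_j}\ \text{ if }\eta_t=j\ge1,
$$
and let $Z_t$ be empty if $\eta_t=0$. This sequence is stationary.

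Let $G$ be the event that $\eta_t\ge1$ and $t-L_{\eta_t}\le u$ for some $t\ge u+k$. By (\ref{budget}), $\PP(G)\le\sum_{j:L_j\ge k}\pi_jL_j\le\bp(k)$. For $B\in\mathfrak M_{u+k}^\infty$, both $G$ and $B\setminus G$ are independent of $\mathfrak M_1^u$. So $\PP(B)$ and $\PP(B\mid\mathfrak M_1^u)$ both lie between $\PP(B\setminus G)$ and $\PP(B\setminus G)+\PP(G)$. Hence $\varphi(k)\le\bp(k)$.

The pair $(\eta_t,Z_t)$ takes countably many values and is independent of $(Y_t,\varepsilon_t)$. Thus, for each possible value of the $m$ discrete pairs, the corresponding section of an $F^m$-null set is null. The pairs $(Y_t,\varepsilon_t)$ are i.i.d., so (AC) follows.

\smallskip\emph{The kernel.}
Let $r\in\{2,m\}$ and $\chi_j(y,v):=\one\{\lceil N_jy\rceil=v\}-1/N_j$. For $x_k=(y_k,\epsilon_k,i_k,z_k)$, define
$$
f(x_1,\dots,x_m):=\sum_{j\ge1}\pi_j^{-1/p}\sum_{\mathbf d}\one\{i_1=j\}\prod_{k=2}^r\chi_j\big(y_k,z_1(d_k)\big)\prod_{k=r+1}^m\epsilon_k,
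$$
where $\mathbf d=(d_2,\dots,d_r)$ runs over the tuples of distinct elements of $\Lambda_j$. Each summand integrates to zero in each argument. For the first argument this holds because, given $i_1=j$, the entries $z_1(d_k)$ are independent and uniform.

For distinct $t_1,\dots,t_m$, write this formula as
$$
f(X_{t_1},\dots,X_{t_m})=\sum_j\pi_j^{-1/p}\sum_{\mathbf d}\xi_j(\mathbf t,\mathbf d).
$$
Call a term \emph{matched} if $t_k=t_1-d_k$ for $2\le k\le r$. For given $\mathbf t$ at most one term is matched, and for it $\E|\xi_j|^p\le\pi_j$. An unmatched term contains a factor $\chi_j$ with independent arguments, so $\E|\xi_j|^p\le\E\xi_j^2\le1/N_j$. By Remark~\ref{laws},
$$
M_p(f)\le1+\delta,\qquad\text{where }\ \delta:=\sum_j\pi_j^{-1/p}L_j^{2m}N_j^{-1/p}.
$$
The $N_j$ are chosen last, so $\delta$ can be made as small as we wish. Termwise integration is then justified, and the symmetrization of $f$ belongs to $\K_m^p$.

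Write $U_n(f)=A_n+R_n$, where $A_n$ collects the matched terms. Fix $j$ and $\mathbf d$. We claim that $\E\xi_j(\mathbf t,\mathbf d)\xi_j(\mathbf t',\mathbf d)=0$ if one of the $2m$ subscripts, say $t_k$, is farther than $L_j$ from all the others. Consider the variable $Y_{t_1-d_2}$ if $k=1$, the variable $Y_{t_k}$ if $2\le k\le r$, and $\varepsilon_{t_k}$ if $k>r$. It enters exactly one factor, and that factor integrates to zero in it. This proves the claim.

In the remaining configurations the subscripts form at most $m$ groups, each of diameter at most $2mL_j$. There are at most $C_mn^mL_j^{2m}$ such configurations. When both terms are unmatched, each configuration contributes at most $1/N_j$ in absolute value. Minkowski's inequality in $j$ and $\mathbf d$ now gives
\begin{equation}\label{rem}
\sup_n(\E R_n^2)^{1/2}\le C_m\delta.
\end{equation}

\smallskip\emph{Case 1: $(\ref{I})$ fails for $\bp$.}
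Take $r=2$, $L_j=2^j$ and $\pi_jL_j=\bp(2^j)-\bp(2^{j+1})$. Indices with $\pi_j=0$ are omitted from the construction. Then (\ref{budget}) holds. With $q:=1-1/p$, condensation and the subadditivity of $x^q$ give
$$
\infty=\sum_j2^{j/p}\bp(2^j)^q\le\sum_j2^{j/p}\sum_{i\ge j}(\pi_iL_i)^q\le C_p\sum_iL_i\pi_i^q.
$$
Put
$$
B_n:=\frac1n\sum_{t\le n}\sum_j\one\{\eta_t=j\}\,\pi_j^{-1/p}\Big(1-\frac1{N_j}\Big)\big|\Lambda_j\cap[1,t-1]\big|.
$$
The strong law, applied for each $j$, shows that $\liminf_nB_n\ge\sum_jL_j\pi_j^q/4=\infty$ almost surely. If $m=2$, then $A_n=B_n$.

If $m>2$, condition on all the $\eta_t$. Then $A_n=\sum w_{t_3,\dots,t_m}\varepsilon_{t_3}\cdots\varepsilon_{t_m}$, where the subscripts are distinct. The weights are nonnegative, and their sum is $n^{1-m/2}B_n(n-2)!/(n-m)!$. By the Cauchy--Schwarz inequality,
$$
\E(A_n^2\mid\eta)\ge\sum w_{t_3,\dots,t_m}^2\ge B_n^2/2
$$
for large $n$. Bonami's inequality \cite{Bo} for polynomials of degree $m-2$ in independent signs gives $\E(A_n^4\mid\eta)\le9^{m-2}\E(A_n^2\mid\eta)^2$. By the Paley--Zygmund inequality, $\PP(|A_n|\ge B_n/2\mid\eta)\ge9^{2-m}/4$.

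So $A_n$ is not tight for any $m\ge2$. By (\ref{rem}), neither is $U_n(f)$.

\smallskip\emph{Case 2: $(\ref{I})$ holds and $(\ref{II})$ fails for $\bp$.}
Then $m\ge3$. By monotonicity, there is $c>0$ such that $\bp(L)\ge2cL^{-a}$ for infinitely many powers of two $L$. Take $r=m$, select the $L_j$ among these powers, and put $\pi_j:=cL_j^{-1-a}$.

The selection is inductive. Given $L_1,\dots,L_j$, choose $n_j'\ge j$ so that
\begin{equation}\label{quiet}
(n_j')^{1-m/2}\sum_{i\le j}\pi_i^{1-1/p}L_i^{m-1}\le1/j.
\end{equation}
Then choose $L_{j+1}$ so large that $L_{j+1}^{-a}\le L_j^{-a}/2$ and $2n_j'\pi_{j+1}\le1/j$. Condition (\ref{budget}) holds.

Now $A_n\ge0$. The left side of (\ref{quiet}) bounds the expected contribution of the values $\eta_t\le j$ to $A_{n_j'}$. The probability that $\eta_t>j$ for some $1\le t\le n_j'$ is at most $1/j$. Hence $A_{n_j'}\to0$ in probability.

Next let $n_j:=\lceil1/\pi_j\rceil$. With probability tending to $1-e^{-1}$, we have $\eta_t=j$ for some $t\in(L_j,n_j]$. On this event, for large $j$,
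$$
A_{n_j}\ge n_j^{-m/2}\pi_j^{-1/p}\,2^{1-m}(L_j/2-m)^{m-1}.
$$
Since $(1+a)(m/2-1/p)=m-1$, the right side tends to $5\kappa$, where $\kappa:=4^{1-m}c^{m/2-1/p}/5$.

By (\ref{rem}), we can choose the $N_j$ so that $\PP(|R_n|\ge\kappa)\le1/16$ for all $n$. Then
$$
\liminf_j\PP\big(U_{n_j}(f)\ge3\kappa\big)>\frac12,\qquad\limsup_j\PP\big(U_{n_j'}(f)>2\kappa\big)\le\frac1{16}.
$$
By the portmanteau theorem, $U_n(f)$ has no weak limit.

Finally, in either case set the kernel equal to zero whenever two of its arguments coincide. The $X_t$ are almost surely distinct and $F$ has no atoms. So $V_n(f)=U_n(f)$ almost surely, and (\ref{class}) holds with coinciding subscripts allowed.
\end{proof}

To obtain the example announced in Remark~\ref{bounded}, use Case~2 with $1/p=0$, $a=1-2/m$ and $\bp(k)=k^{-a}$. Let $Z_t$ record the exact values $(Y_{t-d})_{d\in\Lambda_j}$ when $\eta_t=j$. Let $f$ be the indicator that $y_2,\dots,y_m$ all occur in $z_1$. Then $E_kf\equiv0$ for every $k$, and unmatched terms vanish almost surely. So $R_n=0$, and the two estimates of $A_n$ remain valid.

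\begin{proof}[Proof of Proposition~\ref{strong}]
We use the familiar device of combining many weakly correlated Gaussian coordinates. Assume that $\bar\alpha\le1$. Put $L_j:=2^{4^j}$, define $\Lambda_j$ as above, and let $\delta_j:=\bar\alpha(L_j)/(2L_j)$. Choose integers $N_j\ge8L_j^4/\delta_j^2$.

The matrix $\one\{s=t\}+\delta_j\one\{|s-t|\in\Lambda_j\}$ differs from the identity by at most $\delta_jL_j\le1/2$ in operator norm. So it is the covariance of a nondegenerate centered stationary Gaussian sequence. Let $X_t^j\in\mathbb R^{N_j}$ consist of $N_j$ independent copies of this sequence. Take these independent over $j$, and put $X_t:=(X_t^j)_{j\ge1}$.

Consider linear functionals of the past and of the future at distance $k$. Within the $j$th component their correlation is at most $2\delta_jL_j=\bar\alpha(L_j)$, and it is zero if $k>L_j$. By the Cauchy--Schwarz inequality, the correlation is at most $\bar\alpha(k)$ for the whole sequence. For Gaussian families the maximal correlation equals the maximal linear correlation \cite{KR}. Hence $\alpha(k)\le\bar\alpha(k)$. For $s\ne t$, the law of $(X_s,X_t)$ differs from $F^2$ in at most one finite-dimensional nondegenerate Gaussian factor. So (AC) holds.

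Define
$$
f_j(x,y):=\operatorname{sign}\langle x^j,y^j\rangle\,\one\big\{|\langle x^j,y^j\rangle|>\delta_jN_j/2\big\},\qquad f:=\sum_j2^{-j}f_j.
$$
These kernels are bounded, symmetric and odd in each argument, so they are canonical. For $s\ne t$, Chebyshev's inequality gives
$$
\PP\big(f_j(X_s,X_t)\ne\one\{|s-t|\in\Lambda_j\}\big)\le8/(\delta_j^2N_j)\le L_j^{-4}.
$$

Let $n=2L_j$. With probability at least $1-8L_j^{-2}$, none of these exceptional events occurs for $s,t\le n$ in any component $i\ge j$. In that case $\sum_{i\ge j}2^{-i}U_n(f_i)\ge2^{-j-1}L_j$.

The $i$th component is $L_i$-dependent, so the count used for (\ref{rem}) gives $\E U_n(f_i)^2\le CL_i^4$ with an absolute constant $C$. The terms with $i<j$ therefore have total $L_2$-norm at most $CL_{j-1}^2=CL_j^{1/2}$. Thus $U_{2L_j}(f)\to\infty$ in probability.
\end{proof}

\end{document}
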